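# The Limits of Semismooth Newton-Type Dynamic Programming: Every Fair Policy Improvement Method Is Superpolynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration is the semismooth Newton method applied to the Bellman residual, and it can require exponentially many iterations. Other complementarity functions, such as the Fischer–Burmeister function, give different equations with the same root, and hence different Newton methods. We prove that no regular reformulation of this kind is polynomial, with step sizes bounded away from zero or with a line search on the residual. Our main theorem is more general. We construct two-action Markov Decision Processes with $n$ states on which *every* fair sequence of policy improvements needs $2^{\Omega(\sqrt n)}$ iterations. Fairness only requires each state to act on a fixed fraction of its residual within a fixed number of iterations. The method may use randomized policies, unlimited memory, and even knowledge of the solution. In terms of the horizon $H=1/(1-\gamma)$, the construction forces $H^{1-\delta}$ iterations with $O(\log^2 H)$ states, for any $\delta>0$. This nearly matches the iteration bound of value iteration.

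## I. INTRODUCTION

Policy iteration (PI) is a standard tool for solving Markov Decision Processes (MDPs), and it usually stops after very few iterations. A classical explanation is that PI is a form of Newton's method [2], [3], [4]. Gargiani et al. [1] cast both PI and value iteration (VI) as semismooth Newton-type methods for the Bellman residual. They proposed using the theory of such methods to design better dynamic programming algorithms, and inexact and quasi-Newton variants have followed [5], [6], [7].

That theory offers another degree of freedom, namely the equation to which Newton's method is applied. The Bellman equation is a complementarity condition written with a maximum. In the complementarity literature, the maximum is routinely replaced by better behaved functions [8]–[11]. One may therefore hope for a reformulation that keeps the fast local convergence of PI and also has a polynomial iteration bound.

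PI itself is polynomial for a fixed discount factor [12], but not in general. Building on Friedmann [13], Fearnley [14] proved an exponential lower bound. Superpolynomial bounds are now known for discounted [15], perturbed [16] and deterministic [17] MDPs. They are also known for several randomized and history-based pivoting rules [18], [19], for combinations of three classical rules [20], and for classes of rules that see only ranking information [21]. These results concern deterministic policies, and they either specify the switching rules or restrict their information. Newton's method on a reformulated equation moves through randomized policies, along a path that depends on the reformulation.

In this work we give one construction that handles all such paths. The contributions are as follows.

- In Section III-A, we show that Newton's method on any convex regular reformulation is a *fair* policy improvement method, and so converges globally. For nonconvex regular reformulations, fairness holds in the limit of small costs.
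- In Sections III-B and III-C, we prove a superpolynomial lower bound for all fair methods (Theorem III.5). Its dependence on the horizon is nearly optimal.
- In Section III-D, we treat line searches, whose steps can be too short to be fair, and deduce the lower bound for all regular reformulations (Corollary III.13).

The counter in Section III-C borrows three ideas. These are a deceleration lane [13], cycles that close slowly [13], [14], [18], and a pair of cycles selected by the next digit [19]. What is new is a design whose behavior follows from inequalities on the values alone. The proof never identifies the policies that the method visits.

**Notation.** Inequalities between vectors are componentwise, $\mathbf 1$ is the all-ones vector, $x_+=\max\{x,0\}$, and $\partial$ denotes Clarke's generalized gradient [22].

## II. BACKGROUND

We consider MDPs with $n$ states, $m$ actions per state, transition probabilities $p_{ss'}(a)$, costs $g(s,a)$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A policy $\pi$ selects action $a$ in state $s$ with probability $\pi(a|s)$. Its transition matrix, stage cost and discounted cost are $P^\pi$, $g^\pi$ and $V^\pi$. The optimal cost is $V^*$.

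### A. Dynamic Programming

Let $T^\pi\theta=g^\pi+\gamma P^\pi\theta$ and $T\theta=\min_\pi T^\pi\theta$. The *advantage vector* $e_s(\theta)\in\mathbb R^m$ has entries
$$e_{sa}(\theta)=\theta(s)-g(s,a)-\gamma\sum_{s'}p_{ss'}(a)\theta(s').$$
The Bellman residual $r(\theta)=\theta-T\theta$ has components $r_s(\theta)=\max_a e_{sa}(\theta)$, and its only root is $V^*$. The operator $T$ is a monotone $\gamma$-contraction in the infinity norm, so $r(\theta)\ge0$ implies $\theta\ge V^*$. With $\pi_k$ greedy for $\theta_k$, PI is the Newton iteration [1]
$$\theta_{k+1}=\theta_k-(I-\gamma P^{\pi_k})^{-1}r(\theta_k).$$

### B. Complementarity Functions & Semismooth Newton Methods

**Definition II.1 (complementarity function).** A locally Lipschitz function $\varphi:\mathbb R^m\to\mathbb R$ is a *complementarity function* if it vanishes exactly when $\max_a e_a=0$ and satisfies the semismoothness estimate
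$$\sup_{\xi\in\partial\varphi(e)}|\varphi(e)-\xi^\top e|=o(\|e\|)\qquad\text{as }e\to0 .$$
It is *regular* if every $\xi\in\partial\varphi(0)$ is nonnegative and nonzero.

We use two facts from [22]. The map $\partial\varphi$ is locally bounded with closed graph. Also, $\varphi(e)-\varphi(e')=\xi^\top(e-e')$ for some generalized gradient $\xi$ at a point between $e$ and $e'$. Consequently, a regular $\varphi$ has the sign of $x$ at $x\mathbf 1$ for small $|x|$. By connectedness, it has the sign of $\max_a e_a$ everywhere.

**Example II.2.** The maximum and the Fischer–Burmeister function $\sqrt{e_1^2+e_2^2}+e_1+e_2$ [9] are convex and regular. So are the Kanzow–Kleinmichel functions [10]. The penalized Fischer–Burmeister function [11] is regular but not convex.

Set $\Phi_s(\theta)=\varphi(e_s(\theta))$, so that $V^*$ is the only root of $\Phi$. The semismooth Newton method with step sizes $\omega_k\in[0,1]$ is
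$$\theta_{k+1}=\theta_k-\omega_kJ_k^{-1}\Phi(\theta_k).\tag{1}$$
Row $s$ of $J_k$ is the gradient of $\theta\mapsto\xi_s^\top e_s(\theta)$, for any choice of $\xi_s\in\partial\varphi(e_s(\theta_k))$. By the chain rule, this covers every element of Clarke's generalized Jacobian of $\Phi$. If all $\xi_s$ are nonnegative and nonzero, then
$$J_k=\operatorname{diag}(\mathbf 1^\top\xi_s)\,(I-\gamma P^{\pi_k}),\qquad \pi_k(\cdot|s)=\xi_s/\mathbf 1^\top\xi_s .\tag{2}$$

**Remark II.3.** The local theory in [1] requires the Newton matrices at $V^*$ to be nonsingular. For $m=2$, asking this of all the matrices above on all MDPs forces $\varphi$ or $-\varphi$ to be regular.

To see this, take zero costs, an absorbing state, and a second state at which action $a$ stays with probability $p_a$. The Newton matrices at $V^*=0$ are triangular, with a diagonal entry $\xi_1(1-\gamma p_1)+\xi_2(1-\gamma p_2)$. If $\xi\in\partial\varphi(0)$ is zero or has entries of opposite signs, this entry vanishes for some $\gamma,p_1,p_2$. Since $\partial\varphi(0)$ is convex, the claim follows.

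## III. SEMISMOOTH NEWTON-TYPE DYNAMIC PROGRAMMING IN THE WORST CASE

We first isolate what these Newton methods have in common.

**Definition III.1 (fair improvement sequence).** A sequence $\{\theta_k\}$ is an *improvement sequence* if there are policies $\pi_k$ and vectors $\rho_k$ with
$$(I-\gamma P^{\pi_k})(\theta_k-\theta_{k+1})=\rho_k,\qquad 0\le\rho_k\le\theta_k-T^{\pi_k}\theta_k .\tag{3}$$
Let $\lambda_k(s)=\rho_k(s)/r_s(\theta_k)\in[0,1]$, with $\lambda_k(s)=1$ when $r_s(\theta_k)=0$. The sequence is *$\tau$-fair* if
$$\sum_{t=k}^{k+\tau-1}\lambda_t(s)\ge1\qquad\text{for all }k\text{ and }s .$$

PI is $1$-fair. Damped PI and conservative PI [23] with step sizes at least $1/\tau$ are $\tau$-fair. So is any variant of PI that updates each state greedily at least once in every $\tau$ iterations. The definition places no restriction on how $\pi_k$ and $\rho_k$ are found. A finite fair sequence can always be continued with PI steps.

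The next lemma shows that $\tau$ fair steps do at least as well as one step of the $\alpha$-VI method of [1], with $\alpha=8/5$.

**Lemma III.2.** Every improvement sequence satisfies
$$r(\theta_k)\ge0,\qquad V^*\le\theta_{k+1}\le\theta_k,\qquad \theta_{k+1}\ge T^{\pi_k}\theta_{k+1}.$$
If it is $\tau$-fair, then $\theta_{k+\tau}\le\frac38\theta_k+\frac58T\theta_k$, and therefore
$$\|\theta_{k+\tau}-V^*\|_\infty\le\Big(1-\frac5{8H}\Big)\|\theta_k-V^*\|_\infty .\tag{4}$$

*Proof.* Equation (3) gives $\theta_k-\theta_{k+1}\ge\rho_k\ge0$ and $\theta_{k+1}-T^{\pi_k}\theta_{k+1}=\theta_k-T^{\pi_k}\theta_k-\rho_k\ge0$. The first three claims follow. For $t\ge k$ we have $T\theta_t\le T\theta_k$, so
$$(\theta_{t+1}-T\theta_k)(s)\le(1-\lambda_t(s))\,(\theta_t-T\theta_k)(s).$$
The product of $\tau$ consecutive factors is at most $\exp(-1)<3/8$. Contractivity of $T$ then gives (4). ∎

### A. Reformulated Policy Iteration

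**Proposition III.3 (convex reformulations).** Let $\varphi$ be convex and regular, and let $r(\theta_0)\ge0$. Then (1) is well defined and generates an improvement sequence with
$$c_1r(\theta_k)\le\Phi(\theta_k)\le c_2r(\theta_k),\qquad\lambda_k(s)\ge\omega_kc_1/c_2 .\tag{5}$$
Here $c_1=-\varphi(-\mathbf 1)>0$, and $c_2$ bounds the $1$-norms of the subgradients of $\varphi$ on a cube centered at the origin that contains all $e_s(\theta_k)$.

*Proof.* Let $x=\max_ae_a\ge0$ and $\xi\in\partial\varphi(e)$. For every $e'\le0$,
$$\xi^\top(e'-e)\le\varphi(e')-\varphi(e)\le0 .$$
Letting one coordinate of $e'$ tend to $-\infty$ shows $\xi\ge0$. Taking $e'=-\mathbf 1$ shows $\xi\ne0$. Taking $e'=0$ gives $\varphi(e)\le\xi^\top e\le\|\xi\|_1x$. Moreover, $\varphi$ vanishes at $(e-x\mathbf 1)/(1+x)$, so convexity gives $\varphi(e)\ge c_1x$.

Thus, if $r(\theta_k)\ge0$, then (2) applies and (3) holds with $\rho_k(s)=\omega_k\Phi_s(\theta_k)/\mathbf 1^\top\xi_s$. Lemma III.2 gives $r(\theta_{k+1})\ge0$ and keeps the iterates bounded. Induction completes the proof. ∎

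With unit steps, every convex regular reformulation therefore converges monotonically from the cost of any policy. For the Fischer–Burmeister function we can take $c_1=2-\sqrt2$ and $c_2=2+\sqrt2$, so its Newton method is $6$-fair.

Without convexity, semismoothness gives the same conclusion at small scales.

**Proposition III.4 (general reformulations).** Let $\varphi$ be regular, and let $c_1,c_2>0$ be the minimum and maximum of $\mathbf 1^\top\xi$ on $\partial\varphi(0)$. Fix an MDP, a vector $\theta_0$ with $r(\theta_0)\ge0$, and a number of iterations. Let $\kappa_j\downarrow0$, and for each $j$ run (1) with costs $\kappa_jg$ from $\kappa_j\theta_0$.

Along a subsequence, these runs are well defined, and their iterates divided by $\kappa_j$ converge to a finite improvement sequence. The inequalities (5) hold for the limits of $\Phi/\kappa_j$ and of the step sizes.

*Proof.* Suppose that the rescaled $k$-th iterates converge to $\theta_k$ with $r(\theta_k)\ge0$. At state $s$, the advantage vectors are $\kappa_je^j$ with $e^j\to e_s(\theta_k)$. Pass to a subsequence on which the step sizes converge to some $\omega_k$ and the selected gradients converge to some $\xi_s\in\partial\varphi(0)$.

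By semismoothness, $\varphi(\kappa_je^j)/\kappa_j\to\xi_s^\top e_s(\theta_k)$. The Newton matrices converge to the nonsingular matrix (2). Hence the rescaled next iterates converge, and their limit satisfies the equation in (3) with $\rho_k=\omega_k(\theta_k-T^{\pi_k}\theta_k)$.

Now apply the mean value theorem between $\kappa_je^j$ and the root $\kappa_j(e^j-\mathbf 1\max_ae^j_a)$ of $\varphi$. In the limit,
$$\xi_s^\top e_s(\theta_k)=r_s(\theta_k)\,\mathbf 1^\top\xi'\qquad\text{for some }\xi'\in\partial\varphi(0).$$
This yields the inequalities in (3) and (5), and the induction continues. ∎

### B. Fair Policy Improvement

The following theorem is our main result.

**Theorem III.5.** Let $\tau,d\ge1$ be integers and let $N\ge2$ be even. There is a two-action MDP with costs in $[-1,1]$, rational data of polynomial bit size, and
$$n=O\big(\tau^3dN(dN+\log\tau)\big),\qquad H=(128N)^d\,(2\tau dN)^{O(1)},$$
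with the following property. There are a state $s^\star$ and a deterministic policy with cost $\theta_0$ such that every $\tau$-fair improvement sequence from $\theta_0$ satisfies, for all $k\le N^d$,
$$\theta_k(s^\star)-V^*(s^\star)\ \ge\ \max\Big\{\frac{\theta_0(s^\star)-V^*(s^\star)}2,\ \frac{2^{-9}}H\Big\}.$$

Three choices of parameters are of interest.

- For $N=2$ and fixed $\tau$, the lower bound is $2^{\Omega(\sqrt n)}$, with $\log H=O(\sqrt n)$.
- For $N=2$ and $\tau\le n^{1/3-\delta}$ with fixed $\delta>0$, it is still $2^{n^{\Omega(1)}}$.
- For fixed $\tau$ and $\delta>0$, a large constant $N$ gives $H^{1-\delta}$ iterations with $O(\log^2H)$ states. By (4), $O(\tau H\log H)$ iterations always reach this accuracy, so the exponent $1$ is optimal.

**Remark III.6.** Some restriction on $\tau$ is necessary. Fix a deterministic optimal policy. Any suboptimal deterministic policy is strictly improved by adopting its action at some state. Repeating this reaches $V^*$ within $n$ steps, and the resulting sequence is $(n+1)$-fair.

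We prove the theorem in an equivalent model. A *terminating MDP* has rewards, substochastic transitions and no discounting. We require weights $\chi(s)\ge1$ with
$$1+\sum_{s'}p_{ss'}(a)\chi(s')\le\chi(s)\le H\qquad\text{for all }s,a .$$
The maximal expected times to termination are such weights, if they are at most $H$.

A classical scaling [24] turns this into a discounted MDP. Fix $R>0$ and set $\gamma=1-1/H$. Use the transition probabilities $p_{ss'}(a)\chi(s')/(\gamma\chi(s))$, and send the missing mass to an absorbing state of zero cost. Divide the rewards and values at $s$ by $-R\chi(s)$ to obtain costs. This rescales all advantages at $s$ by one positive factor, so it preserves (3) and $\lambda_k$. The iterates stay zero at the absorbing state. A state with one action is given two copies of it.

In the terminating model, write $v_k$ for the iterates and $v^*$ for the optimal value. Let $q_k(s,a)$ be the reward of action $a$ plus $\sum_{s'}p_{ss'}(a)v_k(s')$. By Lemma III.2, $v_k$ and $q_k$ are nondecreasing in $k$, and $v_k\le v^*$. With $\rho_k$ rescaled accordingly,
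$$0\le\rho_k(s)\le\sum_a\pi_k(a|s)q_k(s,a)-v_k(s),\tag{6}$$
$$v_{k+1}(s)-v_k(s)=\rho_k(s)+\sum_a\pi_k(a|s)\big(q_{k+1}(s,a)-q_k(s,a)\big).\tag{7}$$
In particular, $v_k(s)\le\max_aq_k(s,a)$.

In the next three lemmas, the sequence is $\tau$-fair, and all values and action values lie in an interval of length $R$. The first lemma says that a lower bound travels along a path at a guaranteed speed.

**Lemma III.7 (propagation).** Let $s_1,s_2,\dots$ be states, possibly repeated, and let $u_j\le v_k(s_j)+R$. Suppose that $\max_aq_k(s_1,a)\ge u_1$ and that, for $j\ge2$ and $t\ge k$,
$$\max_aq_t(s_j,a)\ge u_j-\big(u_{j-1}-v_t(s_{j-1})\big)_+ .$$
Then $v_t(s_j)\ge u_j-2^{-l}R$ for every integer $l\ge0$ and all $t\ge k+(3j+l)\tau$.

*Proof.* Put $f_j^l=(u_j-v_{k+l\tau}(s_j))_+$ and $f_0^l=0$. Lemma III.2 gives $f_j^{l+1}\le\frac38f_j^l+\frac58f_{j-1}^l$. Since $\frac38+\frac5{64}<\frac12$, induction gives $f_j^l\le8^j2^{-l}R$. ∎

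The second lemma says that a state whose value has overtaken one action soon tracks the other, however quickly that action's value grows.

**Lemma III.8 (locking).** Let $s$ have actions $a$ and $a'$. Suppose that $v_k(s)>u$ and that $q_t(s,a)\le u$ for $k\le t\le k+l\tau$. Then $q_t(s,a')-v_t(s)\le2^{-l}R$ at $t=k+l\tau$.

*Proof.* On this time interval the residual at $s$ is $x_t=q_t(s,a')-v_t(s)$. Put $z_t=q_t(s,a')-u$, so that $0\le x_t<z_t\le R$. By (6), $\pi_t(a|s)z_t\le x_t-\rho_t(s)$. By (7) and monotonicity,
$$x_{t+1}\le x_t-\rho_t(s)+\pi_t(a|s)(z_{t+1}-z_t)\le(1-\lambda_t(s))\,x_t\,\frac{z_{t+1}}{z_t}.$$
Hence $x_t/z_t$ at least halves every $\tau$ steps. ∎

The third lemma is a speed limit. Fix an integer $\Lambda\ge1$ and a number $\beta\in(0,R]$, and set $\eta=\beta^2/(4\Lambda R)$.

A *chain* has states $1,2,\dots$, at most $\Lambda$ in number. The last state is its *head*. Each state $j$ has two actions.

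- *Leave* has value $E+j\beta$. The *base* $E$ is the value of one reward and one transition distribution shared by the whole chain.
- *Continue* moves to $j-1$ with zero reward if $j>1$. At $j=1$ it is an arbitrary action, whose value is the *input* of the chain.

Let $y_k(j)=E_k+j\beta-v_k(j)$. State $j$ is *open* at time $k$ if $y_k(j)\ge0$. The chain is *fresh* if $0\le y_k(j)\le\eta$ for all $j$.

**Lemma III.9 (chains).**

1. If $j$ is not open, then no lower state is open, and the input and all lower states have value at least $v_k(j)$. In particular, all states are open if the input is at most the base.
2. If $0\le y_k(j)\le\eta$ for all $j>j_0$, then every $j>j_0+2l$ is open at time $k+l$.

*Proof.* The first claim follows from $v_k(s)\le\max_aq_k(s,a)$.

For the second, suppose that at some time $0\le y(j)\le2\eta$ for all $j>j_1$, and let $y'$ refer to the next time. Let $j\ge j_1+2$, and let $w$ be the probability of continuing at $j$. Equations (6) and (7) read
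$$w\,(\beta+y(j-1))\le y(j)-\rho(j),\qquad y'(j)=y(j)-\rho(j)+w\,\big(y'(j-1)-y(j-1)\big).$$
Therefore $w\le y(j)/\beta$ and
$$w\,(\beta+y'(j-1))\le y'(j)\le y(j)+w\,y'(j-1).$$
Since $|y'(j_1+1)|\le R$, we get $|y'(j_1+2)|\le2\eta(1+R/\beta)\le\beta/\Lambda$. Whenever $|y'(j-1)|\le\beta/\Lambda$, the same inequalities give
$$0\le y'(j)\le(1+1/\Lambda)\,y(j)\le4\eta\le\beta/\Lambda .$$
By induction, this holds for all $j>j_1+2$. We can iterate in time, because only $l\le\Lambda/2$ matters and $(1+1/\Lambda)^{\Lambda/2}<2$. ∎

### C. A Counter for All Fair Methods

The MDP counts through all $d$-digit numbers in base $N$. A digit increases when a certain cycle closes, that is, when the value of the cycle rises to a prescribed target. Each cycle consists of two chains, and a clock makes them fresh in turn, which prevents the cycle from closing. Cycles of higher digits receive more ticks of the clock. The lowest pending cycle therefore closes first, and this restarts the clock.

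**Parameters.** For a positive integer $L$ fixed below, let
$$\delta_i=(64N)^{i-1},\qquad R=4\delta_{d+1},\qquad \bar h=d(N-1),\qquad Q=2^{10}\tau^2,$$
$$D=\tau L,\qquad S=16D,\qquad G=4\tau S,\qquad K=16G,\qquad\Lambda=2(\bar h+2)QS .$$
For $1\le i\le d$ and $1\le b<N$, the pair $(i,b)$ has *rank* $h=(i-1)(N-1)+b$. Put
$$\mu_h=\frac1{8hQ},\qquad\varepsilon_h=\frac{\mu_h}{16N\delta_i},\qquad\beta=\frac{\mu_{\bar h}}{4\Lambda},\qquad\eta=\frac{\beta^2}{4\Lambda R},\qquad\zeta=\frac\eta{8d}.$$
Let $L$ be the least positive integer with
$$2^{6dN-L}\Lambda R\le\varepsilon_{\bar h}\,\zeta .\tag{8}$$
Since $\Lambda R/(\varepsilon_{\bar h}\zeta)$ is polynomial in $L,\tau,d,N,R$, we have $L=O(dN+\log\tau)$. We will use the relations
$$K\le\Lambda,\qquad\Lambda\beta\le\mu_h/4,\qquad\eta\le\min\{\beta,\varepsilon_h\delta_i\},\qquad\tau K=QD .$$

**States.** The terminating MDP has three kinds of components.

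*Lanes.* For $p\in\{0,1\}$, lane $p$ is a chain of length $\Lambda$. Its base is the value of the state $x_1^p$ defined below, and its input is the value of $x_1^{1-p}$. Its state $\nu S$ is called *sample* $\nu$.

*Registers.* For each pair $(i,b)$, of rank $h$, and each $\sigma\in\{0,1\}$, there is a register $Z(i,b,\sigma)$. It consists of two chains $\iota\in\{0,1\}$ of length $K$.

- Leaving from state $j$ of chain $\iota$ earns $j\beta-\iota\mu_h-2N\delta_i$. With probability $1/2$ it moves to $x_{i+1}^\sigma$. Otherwise it moves to a uniformly chosen one of the $2hQ$ samples, from both lanes, with $1\le\nu\le2hQ$ and $\nu\equiv\iota\pmod2$.
- Continuing from state $1$ of either chain earns $\varepsilon_hb\delta_i$. With probability $\varepsilon_h$ it moves to $x_{i+1}^\sigma$. Otherwise it moves to the head of the other chain.

The *target* of the register is $U=v(x_{i+1}^\sigma)+b\delta_i$. Each input thus equals $\varepsilon_hU$ plus $1-\varepsilon_h$ times the value of the other head. The *output* is the head of chain $0$.

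*Rails.* For $1\le i\le d$ and $p\in\{0,1\}$, the rail $x_i^p$ has the following options. It can move to $x_{i+1}^0$ or $x_{i+1}^1$ with reward $-p\delta_i$. It can also move, with zero reward, to the output of any $Z(i,b,\sigma)$ with $b\equiv p\pmod 2$. This choice is implemented by a path of at most $N+1$ two-action states that begins at $x_i^p$. Finally, $x_{d+1}^p$ terminates with reward $-p\delta_{d+1}$.

The initial policy leaves at every chain state and moves from each $x_i^p$, $i\le d$, to $x_{i+1}^0$. Its other choices are arbitrary. At its value $v_0$, all chains are fresh and $v_0(x_i^p)=-p\delta_i$.

**Size and horizon.** There are $O(\Lambda+\bar hK)$ states, as claimed in the theorem. To bound the time to termination, start a new round whenever the process moves from a register to a lane. A round visits at most one lane, and at most one rail and one register per level. A register visit lasts at most $K/\varepsilon_{\bar h}$ steps in expectation, and it ends at the next level with probability at least $1/2$.

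Under any policy, a round therefore has expected length at most $2dK/\varepsilon_{\bar h}$ and ends in termination with probability at least $2^{-d}$. We can take $H=2^{d+1}dK/\varepsilon_{\bar h}$, which has the stated form. The maximal expected times $\chi$ solve a rational linear system, so they have polynomial bit size.

**Counter values.** Let $0\le C<N^d$ have digits $b_1,\dots,b_d$, with $b_1$ the least significant. Put $p_i=b_i\bmod2$ and $p_{d+1}=0$. For $1\le i\le d+1$, define
$$M_i=\sum_{j=i}^db_j\delta_j,\qquad X_i^{p_i}=M_i,\qquad X_i^{1-p_i}=M_i-\delta_i .$$
These will be the approximate rail values while the counter shows $C$. By induction on $i$,
$$0\le M_1-M_{i+1}\le N\delta_i-1\qquad(1\le i\le d).\tag{9}$$
The register $Z(i,b,\sigma)$ is *idle* if $\sigma\ne p_{i+1}$. Otherwise it is *set* if $b\le b_i$, and *waiting* if $b>b_i$. Its *threshold* is $M_{i+1}-\delta_i$.

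**Lemma III.10 (upper bounds).** Let $v$ be a vector whose action values satisfy $v(s)\le\max_aq(s,a)$ at every state. Suppose that the output of each waiting register is open or has value at most its threshold. Then:

- $v(x_i^p)\le X_i^p$ for all rails;
- the output of every waiting register is at most its threshold;
- all leave values in registers of level $i$ are at most $M_{i+1}-3\delta_i$.

*Proof.* Define $\bar v$ as follows. It equals $X_i^p$ on the states of rail $x_i^p$, and $M_1+\frac12$ on the lanes. It equals $M_{i+1}+b\delta_i$ on set registers, and the threshold on idle registers and on the outputs of waiting registers.

By (9), the register leave values computed from $\bar v$ are at most
$$\tfrac12M_{i+1}+\tfrac12\big(M_1+\tfrac12\big)+K\beta-2N\delta_i\le M_{i+1}-3\delta_i .$$
The target computed from $\bar v$ equals $\bar v$ on a set register, and is below the threshold on an idle one. Also, $X_i^p\ge M_{i+1}-p\delta_i$, and $X_i^p\ge M_{i+1}+b\delta_i$ whenever $b\le b_i$ and $b\equiv p\pmod 2$.

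Thus $\bar v$ dominates its own action values on the rails, the lanes and the registers that are not waiting. At the output of a waiting register, it dominates the leave value.

Follow the actions that are greedy for $v$, except at outputs of waiting registers. There, leave if the output is open, and stop otherwise. Along this process $v-\bar v$ does not decrease in expectation, and it is nonpositive when the process stops or terminates. Hence $v\le\bar v$ wherever $\bar v$ is defined. ∎

For $C=N^d-1$ no register is waiting, so this proof gives $v^*\le\delta_{d+1}$. All initial values and action values are at least $-2\delta_{d+1}$. Lemmas III.7–III.9 therefore apply with our $R$.

By (8), Lemma III.7 gives accuracy $\zeta$ at $s_j$ after $(3j+L)\tau$ steps, and already after $D$ steps if $j\le2dN$. Lemma III.8 gives accuracy $\varepsilon_{\bar h}\zeta/\Lambda$ after $D$ steps. For a register, this has the following consequence.

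> **Closing property.** If all its states exceed $u$ at time $k$, and all its leave values are at most $u$ during $[k,k+D]$, then its output is at least $U-\zeta$ at time $k+D$.

Indeed, at that time the smaller head value $z$ satisfies $z\ge(1-\varepsilon_h)z+\varepsilon_hU-\varepsilon_h\zeta$.

We say that the counter *shows* $C$ at time $k_0$ if the following hold.

- **(I1)** $v_{k_0}(x_i^p)\ge X_i^p-2(d+1-i)\zeta$ for all rails.
- **(I2)** Lane $1-p_1$ was fresh at some time in $[k_0-3D,k_0]$.
- **(I3)** Each chain of each waiting register was fresh at some time in $[k_0-3G,k_0]$.

The counter shows $0$ at time $0$.

**Proposition III.11 (increment).** If the counter shows $C<N^d-1$ at time $k_0$, then the bounds of Lemma III.10 for $C$ hold during $[k_0,k_0+4G]$. Moreover, the counter shows $C+1$ at some time after $k_0+4G$.

*Proof.* Let $Z^\star$ be the waiting register of least rank $h^\star$, and let $i^\star$ be its level. The registers waiting for $C+1$ are of two kinds: those waiting for $C$, other than $Z^\star$, and those idle for $C$ at levels below $i^\star$. By Lemma III.9, the head of a fresh register chain stays open for $7G$ steps.

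*Step 1: a quiet period.* Let $k_1\ge k_0$ be the first time at which the output of a waiting register exceeds its threshold. A priori, $k_1$ may be infinite. Call the times in $[k_0,k_1)$ *quiet*. By (I3) and Lemma III.10, $k_1>k_0+4G$. At quiet times, (I1) and Lemma III.10 give
$$X_i^p-\eta/4\le v(x_i^p)\le X_i^p .\tag{10}$$

By Lemma III.7, from time $k_0+D$ onward, state $j$ of lane $p$ has value at least $X_1^p+j\beta-\eta/2$. At quiet times the input of lane $p_1$ is below its base. This lane is therefore fresh at all quiet times from $k_0+D$ onward.

Call lane $1-p_1$ the *clock*. At quiet times its values are at most $M_1$, and its leave values are at most $M_1-1+j\beta$.

*Step 2: the clock ticks.* Let $f_t$ be the highest state of the clock that is not open, or $0$ if there is none. By (I2) and Lemma III.9, $f_{k_0+D}\le8D$. By Step 1 and the same lemma, $f_{t+1}\le f_t+2$ for quiet $t\ge k_0+D$.

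Put $t'_0=k_0+D$. For $\nu\ge1$, let $t'_\nu$ be the first time after $t_0'$ with $f_t>\nu S$. We say that *tick $\nu$ occurs* at $t_\nu=t'_\nu+2D$ if this time is quiet. Suppose that tick $\nu\le2(\bar h+1)Q$ occurs.

At time $t'_\nu$, state $j+1$ is not open for each $j\le\nu S$. Hence $v(j)\ge v(j+1)>M_1-1+j\beta$. By Lemma III.8 and (10), all these states $j$ have value at least $M_1-\eta/2$ from time $t'_\nu+D$ onward. On the other hand, $f_{t'_\nu}\le\nu S+8D$, so the samples above $\nu$ are open during $[t_\nu',t_\nu]$.

Assign the following *nominal values* to the samples, where $j$ is the position in the lane:

- $M_1$ to the first $\nu$ samples of the clock;
- $M_1-1+j\beta$ to its other samples;
- $M_1+j\beta$ to the samples of lane $p_1$.

The nominal value of a rail is $X_i^p$. During $[t_\nu-D,t_\nu]$, every sample and rail is at most its nominal value and within $\eta/2$ of it. The same then holds for the base of every register chain. Lemma III.7 gives
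$$y_{t_\nu}(j)\le\eta/2+\zeta\le\eta\qquad\text{in every register chain.}\tag{11}$$

We also bound the spacing of the ticks. The speed limit gives $t'_{\nu+1}\ge t'_\nu+4D$ whenever tick $\nu+1$ occurs. For the other direction, apply Lemma III.7 from time $t'_\nu+D$ to the clock states $\nu S+1,\dots,(\nu+1)S+1$. The last of them has value at least $M_1-\eta$ by time $t'_\nu+2D+3\tau(S+1)\le t'_\nu+G$. If that time is quiet, this state is not open. Therefore
$$\text{if }k_1>t_\nu+G,\text{ then tick }\nu+1\text{ occurs;}\qquad 4D\le t_{\nu+1}-t_\nu\le G\text{ whenever it does.}\tag{12}$$
In particular, ticks $0$ and $1$ occur.

*Step 3: the quiet period ends in time.* Suppose that tick $\nu=2h^\star Q$ occurs, and write $i=i^\star$ and $\varepsilon=\varepsilon_{h^\star}$. The clock has passed all samples used by $Z^\star$. For the rest of the quiet period, both bases of $Z^\star$ remain at most their nominal values and within $\eta/2$ of them.

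Let chain $\iota$ have the larger nominal base, and let $u$ be that nominal base plus $K\beta$. Then $u$ bounds all leave values of $Z^\star$ for the rest of the quiet period. The computation in Lemma III.10 gives $u\le M_{i+1}-3\delta_i$, and so $U\ge u+3\delta_i$.

Apply Lemma III.7 to the following sequence of states: the head of chain $\iota$, then states $1,\dots,K$ of the other chain, then states $1,\dots,K$ of chain $\iota$. Take $u_1=u-\eta/2$ and $u_j=u+\varepsilon\delta_i$ for $j>1$. The hypothesis holds at both inputs because
$$(1-\varepsilon)(u-\eta/2)+\varepsilon(u+3\delta_i)\ge u+\varepsilon\delta_i .$$
After $(6K+3+L)\tau$ steps, all states of $Z^\star$ exceed $u$. If the period were still quiet $D$ steps later, the closing property would put the output above its threshold. Thus $k_1\le t_\nu+7\tau K=t_\nu+7QD$.

By (12), fewer than $2Q$ further ticks occur. Whether or not tick $2h^\star Q$ occurs, there is therefore a last tick $\nu^\star$, with
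$$1\le\nu^\star<2(h^\star+1)Q,\qquad k_1\le t_{\nu^\star}+G .\tag{13}$$

*Step 4: the other registers are refreshed.* Consider a register of level $i$ and rank $h$ at tick $\nu$. Write $\mu=\mu_h$ and $\varepsilon=\varepsilon_h$, and let $E^0,E^1$ be its bases. Let $\iota$ be the parity of $\min\{\nu,2hQ\}$.

Each sample in use has weight $2\mu$. Apart from the offsets $j\beta$, the nominal sum over odd samples exceeds that over even samples by $\iota$. The offsets and the deviations from nominal values contribute at most $\Lambda\beta/2+\eta/2\le\mu/4$ to the difference of the bases. Taking the reward $-\mu$ of chain $1$ into account,
$$\tfrac34\mu\le E^\iota-E^{1-\iota}\le\tfrac54\mu .\tag{14}$$
Both bases are at least $\frac12(X_{i+1}^\sigma+M_{i+1})-3N\delta_i$, while $U\le X_{i+1}^\sigma+N\delta_i$. So, for either base $E$,
$$\varepsilon(U-E)\le\begin{cases}\mu/4&\text{if the register is waiting,}\\-7\mu/4&\text{if it is idle.}\end{cases}\tag{15}$$

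Suppose first that the register is waiting and differs from $Z^\star$. Then $h>h^\star$, so $\iota$ is the parity of $\nu$ by (13). We show by induction on $\nu$ that chain $\iota$ is fresh at $t_\nu$. The head of the other chain is open. This follows from (I3) if $\nu=0$, and otherwise from that chain being fresh at $t_{\nu-1}$. By (14) and (15), the input of chain $\iota$ is at most
$$E^{1-\iota}+K\beta+\mu/4\le E^\iota .$$
All its states are therefore open, and (11) makes it fresh.

Suppose next that the register is idle. Put $E^+=E^\iota+K\beta$, which bounds its leave values and exceeds $U$. Its largest state value $z$ satisfies $z\le\max\{E^+,(1-\varepsilon)z+\varepsilon U\}$, so $z\le E^+$. Both inputs are then at most $E^+-7\mu/4<E^{1-\iota}$. By (11), both chains are fresh.

Consequently, every chain of every register waiting for $C+1$ is fresh at $t_{\nu^\star-1}$ or at $t_{\nu^\star}$. Both times lie in $[k_1-2G,k_1)$. The heads of these chains are open throughout $[k_1,k_1+2D]$.

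*Step 5: the carry.* At time $k_1$, the output of $Z^\star$ must exceed its threshold. Otherwise Lemma III.10 for $C$ would contradict the definition of $k_1$.

During $[k_1,k_1+2D]$, Lemma III.10 applies for $C+1$. Write $i=i^\star$ and $\varepsilon=\varepsilon_{h^\star}$ again, and note that $M_{i+1}$ is unchanged. The leave values of $Z^\star$ are at most $u=M_{i+1}-3\delta_i$, and $U\le u+(N+3)\delta_i$.

At time $k_1$, Lemma III.9 shows that all states of chain $0$, and its input, exceed $u+2\delta_i$. If the head of chain $1$ were at most $u$, that input would be at most $u+\varepsilon(N+3)\delta_i<u+2\delta_i$. So this head exceeds $u$, and by Lemma III.9 so does all of chain $1$. By the closing property, the output is at least $U-\zeta$ at time $k_1+D$.

The numbers $X_j^p$ change only for $x_i^{1-p_i}$ and for the rails below level $i$. Each of these rails reaches the output of $Z^\star$ by a deterministic path of at most $2dN$ states. The reward of that path is the new $X_j^p$ minus the new $M_i$. Lemma III.7 loses at most another $\zeta$, so (I1) holds for $C+1$ at time $k_1+2D$.

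At that time (I3) holds by Step 4. Since $N$ is even, the parity $p_1$ changes. The new clock is thus the old lane $p_1$, which was fresh at $k_1-1$ by Step 1. This gives (I2). ∎

*Proof of Theorem III.5.* The size and horizon were bounded above. All rewards have absolute value at most $R$, so the scaled costs lie in $[-1,1]$.

Let $s^\star=x_1^1$ and $M^{\max}=(N-1)\sum_{i\le d}\delta_i$. Lemma III.10 gives $v^*(s^\star)\le M^{\max}$. Equality is attained by continuing through the registers $Z(i,N-1,1)$ for $i<d$, and then through $Z(d,N-1,0)$. By (9), the initial error at $s^\star$ is $M^{\max}+1\le N\delta_d$.

Apply Proposition III.11 for $C=0,1,\dots,N^d/2-1$. The upper bounds for the last of these values hold at some time that is at least $2GN^d\ge N^d$. For that value, $M_1=M^{\max}-N\delta_d/2$. By monotonicity,
$$v^*(s^\star)-v_k(s^\star)\ge N\delta_d/2\qquad\text{for all }k\le N^d .$$
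Dividing by $R\chi(s^\star)\le256N\delta_dH$ gives both bounds. ∎

### D. Line Searches

A line search may choose steps that are too short for the sequence to be fair. In exchange, it keeps the residual small, and this property also forces slow convergence. The next construction uses the tent-map approximation of a parabola, as in [25].

**Theorem III.12.** For every $d\ge1$ there is a two-action MDP with $O(d)$ states, data of polynomial bit size and $\log H=O(d)$, with the following property. There are a state $s^\star$ and a deterministic policy with cost $\theta_0$ such that, for every improvement sequence from $\theta_0$ and every $k\le2^d/6$,
$$\max_{t\le k}\|r(\theta_t)\|_\infty\le2^d\|r(\theta_0)\|_\infty\quad\Longrightarrow\quad\theta_k(s^\star)-V^*(s^\star)\ge\frac{\theta_0(s^\star)-V^*(s^\star)}2>0 .$$

*Proof.* We again use a terminating MDP. Let $\varepsilon=2^{-4d-3}$ and define the following states.

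- State $s_0=s^\star$ either terminates with reward $-1$, or earns $\varepsilon$ and stays with probability $1-\varepsilon$.
- State $s'_0$ terminates with reward $0$.
- For $1\le j\le d$, state $s_j$ earns $-4^{-j}$ and chooses between $s_{j-1}$ and $s'_{j-1}$.
- For $1\le j\le d+1$, state $s'_j$ earns $0$ and moves to $s_{j-1}$ or $s'_{j-1}$ with equal probability.

We scale with $\chi(s_j)=\chi(s'_j)=1/\varepsilon+j$, $H=2/\varepsilon$ and $R=4$.

Fix the value of $s_0$ at $z\in[-1,1]$, and let $A_j(z)$ and $A'_j(z)$ be the resulting optimal values of $s_j$ and $s'_j$. The functions $Y_j=4^j(A_j-A'_j)$ satisfy $Y_0=z$ and $Y_{j+1}=2|Y_j|-1$. Moreover,
$$F:=A'_{d+1}=\frac12\sum_{j=0}^d4^{-j}Y_j .$$
Thus $F$ is affine on each of $2^d$ intervals of length $2^{1-d}$. Adjacent slopes differ by an odd multiple of $2^{-d}$. As a maximum of affine functions, $F$ is convex, so its slope increases by at least $2^{-d}$ at every breakpoint.

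Start from the policy that terminates at $s_0$ and is otherwise optimal for $z=-1$. Its only nonzero residual is $2\varepsilon$, at $s_0$. Put $z_t=v_t(s_0)\in[-1,1]$, and note that $v^*(s_0)=1$. The weights $\chi$ differ by a factor of at most $2$, so the hypothesis bounds all residuals of $v_t$ by $2^{d+2}\varepsilon$. Hence, for $t\le k$,
$$v_t(s'_{d+1})\ge F(z_t)-(d+1)2^{d+2}\varepsilon>F(z_t)-4^{-d}.$$

For $t<k$, let $\ell(z)$ be the value of $s'_{d+1}$ under $\pi_t$ when $s_0$ has value $z$. This function is affine and at most $F$. By (3) and Lemma III.2, $v_t(s'_{d+1})\le\ell(z_t)$ and $v_{t+1}(s'_{d+1})\le\ell(z_{t+1})$. By convexity, $0\le F-\ell<4^{-d}$ on $[z_t,z_{t+1}]$.

This interval cannot contain two adjacent affine pieces of $F$, because the second difference of $F-\ell$ across them is at least $2\cdot4^{-d}$. So $z_{t+1}-z_t\le6\cdot2^{-d}$. It follows that $z_k\le0$, while $z_0=-1$. ∎

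We can now answer the question raised in the introduction.

**Corollary III.13.** Let $\varphi:\mathbb R^2\to\mathbb R$ be any regular complementarity function. In each of the following cases there is a family of two-action MDPs, with $\log H=O(n)$, on which the Newton method (1) needs the stated number of iterations. Here the method starts from the cost of a specified policy, and must reduce the error at a specified state by a factor of $3$.

1. If the step sizes are at least a constant $\omega>0$, it needs $2^{\Omega(\sqrt n)}$ iterations.
2. If the step sizes ensure $\|\Phi(\theta_k)\|_2\le\|\Phi(\theta_0)\|_2$ for all $k$, it needs $2^{\Omega(n)}$ iterations.

Both bounds hold for every selection of generalized gradients. If $\varphi$ is convex, the MDPs have data of polynomial bit size.

*Proof.* Suppose first that $\varphi$ is convex. In both constructions, all scaled advantages along an improvement sequence lie in $[-1,1]$. The constants of Proposition III.3 therefore depend only on $\varphi$.

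In case 1, the sequence is $\tau$-fair with $\tau=\lceil c_2/(\omega c_1)\rceil$, and we apply Theorem III.5 with $N=2$. In case 2, (5) gives
$$\|r(\theta_k)\|_\infty\le(c_2/c_1)\sqrt n\,\|r(\theta_0)\|_\infty ,$$
so Theorem III.12 applies for large $d$.

For general $\varphi$, use the constants of Proposition III.4, and multiply the costs and the starting point by a small $\kappa>0$. Suppose that the claim failed for arbitrarily small $\kappa$. That proposition would then give a limiting improvement sequence that satisfies the hypothesis of the relevant theorem. Its error at $s^\star$ would be at most one third of the initial error, at an iteration where the theorem guarantees one half. ∎

## IV. CONCLUSIONS & FUTURE WORK

The Newton interpretation of PI extends to other reformulations of the Bellman equation. Every convex regular reformulation gives a globally convergent policy improvement method. None of the regular reformulations is polynomial, either with step sizes bounded below or with a line search on the residual.

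In the first case, the obstruction is fairness. For each $\delta>0$, a polynomial method of the form (3) must, on some large instances, give some state a total update weight below one over $n^{1/3-\delta}$ consecutive iterations. No amount of memory or information removes this requirement.

Three questions remain open.

- The largest $\tau$ that forces superpolynomial time lies between $n^{1/3-o(1)}$ and $n$.
- For fixed $\tau$, we do not know whether $2^{\Omega(\sqrt n)}$ can be improved to $2^{\Omega(n)}$.
- Our theorems do not cover step-size rules that take long runs of very short steps and also let the residual grow exponentially.
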